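\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wl}{\omega_{\mathrm{Lip}}}
\newcommand{\wo}{\omega_{\mathrm{one}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Exact Worst-Case Tracking Error under Relative Smoothness:\\ Online Mirror Descent Is Minimax Optimal\\ in the Worst Bregman Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
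In this paper, we determine how well a moving minimizer can be tracked with one oracle query per time step, when the costs are $m$-strongly convex and $L$-smooth relative to a kernel and the error is a Bregman divergence. Let $\kappa=L/m>1$, and suppose that minimizers $k$ steps apart are within divergence $\omega(k)$, where $\omega$ is positive, nondecreasing and unbounded. We prove that the minimax steady-state error, in the worst case over kernels, is exactly
$\sum_{k\ge1}(1-1/\kappa)^{k-1}\omega(k)+(c+G)/m$,
where $c$ and $G$ measure the bias and the sampling noise of the oracle. Online mirror descent attains this value, and the lower bound covers randomized methods that know the kernel. With an exact oracle, the negative entropy on the simplex becomes a worst kernel as the dimension $p$ grows. For $\omega(k)=\sigma^2k^2$ the value is then $(2\kappa^3-\kappa^2)\sigma^2$, compared with $O(\kappa^2\sigma^2)$ in Euclidean space. For the same drift and oracle, we show that the minimax Kullback--Leibler error is $\Theta(\kappa^2\sigma^2\min\{\kappa,\log p\})$ whenever $\kappa$ is large, $p\ge\kappa^{10}$ and $\kappa\sigma\le1$. Finally, we show that no method has a dimension-free bound on its average dynamic regret on the simplex under these drift models.
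\end{abstract}

\section{Introduction}
\label{sec:intro}

A central question in time-varying optimization is how far an online method must lag behind a moving minimizer~\cite{simonetto,dixit,madden}. In Euclidean space, Syed, Dall'Anese and Hu~\cite{syed} bound this lag for many inexact methods by solving sequential semidefinite programs in closed form. Their basic bound on the squared tracking error obeys the recursion
\begin{align}\label{eq:euclid}
\sqrt{U_{t+1}}=\mu\sqrt{U_t}+\sigma,
\end{align}
where $\mu$ is the contraction factor of a gradient step and $\sigma$ bounds the motion of the minimizer. With condition number $\kappa$ and the best stepsize, $U_t$ tends to $(\kappa+1)^2\sigma^2/4$. They convert such bounds into dynamic regret bounds, and they leave open the analysis of inexact online mirror descent (OMD), whose tracking error is a Bregman divergence.

To be concrete, let $D$ be the Bregman divergence of a kernel $h$, and let each cost $f_t$ be $m$-strongly convex and $L$-smooth relative to $h$~\cite{bauschke,lu}. Given an inexact gradient $g_t$ of $f_t$ at $x_t$, OMD computes
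\begin{align}\label{eq:OMD}
x_{t+1}=\argmin_{x}\ \{\ip{g_t}{x}+L\,D(x,x_t)\}.
\end{align}
For a fixed cost, this iteration contracts the divergence by $1-1/\kappa$ with $\kappa=L/m$, whatever the kernel. One might therefore expect \eqref{eq:euclid} to carry over, with only a technical difficulty caused by the missing triangle inequality.

We show that this expectation fails for every method, and we find the exact law that replaces it. Throughout, a method makes one query per time step, and minimizers $k$ steps apart are within divergence $\omega(k)$ for a positive, nondecreasing and unbounded $\omega$. We make three contributions.
\begin{enumerate}
\item We compute the minimax steady-state tracking error in the worst case over kernels. For an oracle with bias level $c$ and sampling noise level $G$, it equals
\begin{align}\label{eq:Ustar}
U^*(\omega,c,G):=\sum_{k=1}^\infty\Big(1-\frac1\kappa\Big)^{k-1}\omega(k)+\frac{c+G}{m},
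\end{align}
and OMD attains it (Theorems~\ref{th:upper} and~\ref{th:exact}). The lower bound holds for randomized methods that know the kernel, even if they see all derivatives at the query point. When $c=G=0$, the ordinary negative entropy on the simplex attains the worst case in the limit of large dimension. For $\omega(k)=\sigma^2k^2$, the condition number exponent rises from two to three.

\item We locate the transition between these exponents. On the simplex in $\R^p$ with an exact oracle and $\omega(k)=\sigma^2k^2$, the minimax error is $\Theta(\kappa^2\sigma^2\min\{\kappa,\log p\})$, provided that $\kappa$ is large, $p\ge\kappa^{10}$ and $\kappa\sigma\le1$ (Theorem~\ref{th:dim}). If only consecutive minimizers are assumed to be close, no dimension-free bound exists.

\item We show that the conversion from tracking error to dynamic regret has no dimension-free Bregman counterpart. For every $\kappa>1$ and every such $\omega$, the minimax average dynamic regret on the simplex tends to infinity with $p$ (Theorem~\ref{th:regret}).
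\end{enumerate}

\emph{Related work.}
Madden, Becker and Dall'Anese~\cite{madden} prove that the Euclidean bound is tight for online gradient descent, and they give a Euclidean lower bound for methods that move in the span of past gradients. The dynamic regret of OMD is studied in~\cite{hall,jadbabaie}. The online result closest to our setting is due to Eshraghi and Liang~\cite{eshraghi}, who bound the dynamic regret under relative smoothness and relative strong convexity. They assume that $D(\cdot,z)$ is Lipschitz uniformly in $z$, which excludes the Kullback--Leibler (KL) divergence on the full simplex, and their bounds also involve the variation of the costs or their gradients. We are not aware of earlier minimax results for the Bregman tracking error.

For a fixed convex cost, Dragomir, Taylor, d'Aspremont and Bolte~\cite{dragomir} show that Bregman first-order methods cannot be accelerated, using a kernel built together with the cost. Aguirre and Ostrovskii~\cite{aguirre} prove non-acceleration of deterministic methods for the entropy kernel. The hard function in our Lemma~\ref{lem:shell} contains a KL distance to a half-space, which is of the same type as their Bregman--Moreau envelopes. These static results concern the contraction rate, which mirror descent shares with gradient descent up to a constant factor in the exponent. The extra factor of $\kappa$ found here comes from the drift.

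Several of our tools are standard. Lemma~\ref{lem:step} is the usual three-point analysis~\cite{lu,dorazio}. The mixing step in Section~\ref{sec:simplex} is the fixed-share update of Herbster and Warmuth~\cite{herbster}. Hiding a random solution from a local oracle is a classical technique~\cite{nemirovski,woodworth}. The main new ingredients are three families of time-varying hard instances.

\subsection{Notation}
Let $\X\subseteq\R^p$ be convex and open relative to its affine hull, along which all gradients are taken. A \emph{kernel} is a differentiable, strictly convex function $h:\X\to\R$ such that $h$ plus any linear function attains its minimum on $\X$. Its divergence is
\[
D(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}.
\]
The class $\F_h(m,L)$ consists of the differentiable $f$ for which $f-mh$ and $Lh-f$ are convex.

We write $\Delta_p$ for the set of positive probability vectors in $\R^p$, and $x(S)=\sum_{i\in S}x_i$ for an index set $S$. The negative entropy $h_p(x)=\sum_ix_i\log x_i$ is a kernel on $\Delta_p$, with divergence $\KL(x,y)=\sum_ix_i\log(x_i/y_i)$. For this kernel we abbreviate the function class to $\F(m,L)$. We put $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. The data processing inequality gives, for nonempty $S$,
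\begin{align}\label{eq:dp}
\KL(x,y)\ge x(S)\log\frac1{y(S)}-\log2 .
\end{align}

\subsection{Problem setting}
Fix $0<m<L$ and $c,G\ge0$, and set $\kappa=L/m$ and $\rho=1-1/\kappa$. A \emph{modulus} is a nondecreasing function $\omega:\{1,2,\dots\}\to(0,\infty]$ with $\omega(k)\to\infty$. An \emph{instance} consists of costs $f_t=\frac1J\sum_{i=1}^Jf_t^{(i)}$ with $f_t^{(i)}\in\F_h(m,L)$ and of bias vectors $v_t$, for $t=0,1,\dots$. The number $J$ is arbitrary, and the instance is fixed before the method starts. We assume that $f_t$ has a minimizer $x_t^*\in\X$ and that
\begin{align}
D(x_t^*,x_s^*)&\le\omega(|t-s|)&&\text{for all }s\ne t,\label{eq:drift}\\
\ip{v_t}{x-y}&\le c&&\text{for all $t$ and all }x,y\in\X,\label{eq:bias}\\
f_t(x_t^*)-\frac1J\sum_{i=1}^J\inf f_t^{(i)}&\le G&&\text{for all }t.\label{eq:noise}
\end{align}
Condition \eqref{eq:bias} is the inexact gradient model of~\cite{daspremont}, which is meant for bounded domains. Condition \eqref{eq:noise} is the noise measure used in~\cite{dorazio}. Two moduli are of special interest:
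\[
\wl(k)=\sigma^2k^2,\qquad\qquad \wo(1)=\sigma^2,\quad\wo(k)=\infty\ \text{ for }k\ge2 .
\]
For $h(x)=\norm{x}^2$, both reduce to the assumption $\norm{x_{t+1}^*-x_t^*}\le\sigma$ of~\cite{syed}.

A \emph{method} knows $h,m,L,\omega,c$ and $G$. At time $t$ it chooses an estimate $x_t\in\X$ and a query $z_t\in\X$, as measurable functions of the earlier answers and its own randomness. It then receives
\[
g_t=\nabla f_t^{(i_t)}(z_t)+v_t,
\]
where the indices $i_t$ are independent and uniform on $\{1,\dots,J\}$. OMD uses $z_t=x_t$. The minimax tracking error is
\[
\Err(h,\omega,c,G):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}\ \E D(x_t^*,x_t).
\]
All our lower bounds also hold for any \emph{local} oracle. By this we mean an oracle applied to the \emph{answering function} $f_t^{(i_t)}+\ip{v_t}{\cdot}$ that gives the same answer for any two functions that agree near $z_t$. When $c=G=0$, our hard instances have answering function $f_t$ itself.

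\section{Preliminaries: A framework for building hard instances}
\label{sec:prelim}

A function on $\Delta_p$ with a locally Lipschitz gradient belongs to $\F(0,1)$ if, on every line with direction $d$, its second derivative lies between $0$ and $\sum_id_i^2/x_i$ almost everywhere. Let $S$ be a nonempty proper index set and $r=x(S)$. Since $\sum_id_i=0$, the Cauchy--Schwarz inequality gives
\[
\frac{d(S)^2}{r(1-r)}=\frac{d(S)^2}{x(S)}+\frac{d(S^c)^2}{x(S^c)}\le\sum_i\frac{d_i^2}{x_i}.
\]
Consequently, for a scalar function $\Psi$ with a locally Lipschitz derivative,
\begin{align}\label{eq:ridge}
0\le\Psi''(r)\le\frac1{r(1-r)}\ \text{ a.e.}\quad\Longrightarrow\quad x\mapsto\Psi(x(S))\ \text{ belongs to }\F(0,1).
\end{align}

The next result lets us run several problems side by side with prescribed weights. Partition the coordinates into blocks $I_b$. For $x\in\Delta_p$, let $y_b=x(I_b)$ be the block masses and $q_b=x|_{I_b}/y_b$ the conditional distributions. The chain rule for KL reads
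\begin{align}\label{eq:chain}
\KL(x,x')=\KL(y,y')+\sum_by_b\,\KL(q_b,q_b').
\end{align}

\begin{proposition}\label{prop:glue}
Let $y^*$ be a positive probability vector indexed by the blocks. For each $b$, let $\phi_b\in\F(m,L)$ be a function on the simplex of block $b$, with minimizer $q_b^*$. Then
\[
f(x)=m\,\KL(y,y^*)+\sum_by_b\big(\phi_b(q_b)-\phi_b(q_b^*)\big)
\]
belongs to $\F(m,L)$. Its minimizer has block masses $y^*$ and conditional distributions $q_b^*$.
\end{proposition}
\begin{proof}
Write $h$ for the negative entropy in any dimension, so that $h(x)=h(y)+\sum_by_bh(q_b)$. Up to terms linear in $x$,
\[
f-mh=\sum_by_b(\phi_b-mh)(q_b),\qquad Lh-f=(L-m)h(y)+\sum_by_b(Lh-\phi_b)(q_b).
\]
Both are convex, because the perspective of a convex function is convex. Finally, $f\ge0$, and $f$ vanishes at the stated point.
\end{proof}

Our lower bounds draw the instance at random and then use two elementary facts.

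\begin{proposition}\label{prop:sim}
Fix a method with a local oracle.
\begin{enumerate}
\item[(a)] Replace the answering functions by surrogate functions, and run the method on them with the same randomness. Suppose that at each time $t<T$ the true and surrogate functions agree near the query of this surrogate run. Then both runs produce the same estimates up to time $T$.
\item[(b)] Let $\ell_t\ge0$ be the loss at time $t$ on a random instance, and let $K<\infty$. Some fixed instance has $\limsup_t\E\ell_t$ at least as large as $\limsup_t\E\min\{\ell_t,K\}$ on the random instance. The same is true for the time averages of these two sequences.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows by induction on time. For part (b), apply the reverse Fatou lemma to the bounded variables $\E[\min\{\ell_t,K\}\mid\text{instance}]$, or to their time averages.
\end{proof}

\section{Tracking error bounds for inexact OMD}
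\label{sec:OMD}

\subsection{Analysis of inexact OMD with a general kernel}
There is no triangle inequality with which to pass from $x_t^*$ to $x_{t+1}^*$. We therefore follow a single future minimizer through the whole run.

\begin{lemma}\label{lem:step}
For every fixed $u\in\X$, the update \eqref{eq:OMD} satisfies
\[
\E D(u,x_{t+1})\le\rho\,\E D(u,x_t)+D(u,x_t^*)+\frac{c+G}{L}.
\]
\end{lemma}
\begin{proof}
The optimality condition of \eqref{eq:OMD} and the three-point identity give
\[
LD(u,x_{t+1})=LD(u,x_t)-LD(x_{t+1},x_t)+\ip{g_t}{u-x_{t+1}}.
\]
Put $F=f_t^{(i_t)}$. Since $F\in\F_h(m,L)$,
\begin{align*}
\ip{\nabla F(x_t)}{u-x_t}&\le F(u)-F(x_t)-mD(u,x_t),\\
\ip{\nabla F(x_t)}{x_t-x_{t+1}}&\le F(x_t)-F(x_{t+1})+LD(x_{t+1},x_t).
\end{align*}
Together with \eqref{eq:bias}, these yield
\begin{align}\label{eq:onestep}
LD(u,x_{t+1})\le(L-m)D(u,x_t)+F(u)-F(x_{t+1})+c .
\end{align}
By \eqref{eq:noise}, $\E[F(u)-F(x_{t+1})]\le f_t(u)-f_t(x_t^*)+G$. Since $\nabla f_t(x_t^*)=0$, we also have $f_t(u)-f_t(x_t^*)\le LD(u,x_t^*)$.
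\end{proof}

\begin{theorem}\label{th:upper}
For every kernel, every instance and every $x_0\in\X$, OMD satisfies
\[
\E D(x_T^*,x_T)\le\rho^TD(x_T^*,x_0)+\sum_{k=1}^T\rho^{k-1}\omega(k)+\frac{c+G}m .
\]
Moreover, $\limsup_T\E D(x_T^*,x_T)\le U^*(\omega,c,G)$.
\end{theorem}
\begin{proof}
Iterating Lemma~\ref{lem:step} with $u=x_T^*$ gives the first claim. For the second we may assume $U^*<\infty$, so that $\rho^T\omega(T)\to0$. The convex function $D(\cdot,x_0^*)$ vanishes at $x_0^*$ and has a positive minimum on a small sphere around it. Hence $\norm{x-x_0^*}\le C(1+D(x,x_0^*))$ on $\X$ for some $C$. Since $D(x,x_0)-D(x,x_0^*)$ is affine in $x$, we get $D(x_T^*,x_0)\le C'(1+\omega(T))$. The first term therefore tends to zero.
\end{proof}

\subsection{A matching lower bound for all methods}
This argument appears wasteful, and in Euclidean space it loses a factor of order $\kappa$. We now show that in general it loses nothing. The building block is a function that favors one coordinate $u$ of a set $A$, but is locally independent of $u$ at points that put little mass on $A$. For $0<\delta\le1/2$, define
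\[
\Psi_\delta(r)=r\log\frac r\delta+(1-r)\log\frac{1-r}{1-\delta}\quad\text{for }r>\delta,\qquad\Psi_\delta(r)=0\quad\text{for }r\le\delta .
\]
The linear term $-\lambda q_u$ below will be concealed by the oracle error, and it is absent when the oracle is exact.

\begin{lemma}\label{lem:shell}
Let $u\in A\subseteq\{1,\dots,N\}$ with $|A|\ge2$, and let $\lambda\ge0$. The function
\begin{align}\label{eq:shell}
\phi(q)=mh_N(q)+(L-m)\Psi_\delta\big(q(A\setminus\{u\})\big)+m(\log N)\,q(A^c)-\lambda q_u
\end{align}
belongs to $\F(m,L)$. Its minimizer $q^*\in\Delta_N$ satisfies
\begin{align}
\log\frac1{q_u^*}&\le\log3+\Big(\frac1\kappa\log|A|+\rho\log(4\delta)-\frac\lambda L\Big)_+,\label{eq:qu}\\
\min_iq_i^*&\ge\frac1N\min\{\delta,\ q_u^*e^{-\lambda/m}\}.\label{eq:qmin}
\end{align}
\end{lemma}
\begin{proof}
Membership in $\F(m,L)$ follows from \eqref{eq:ridge}. The function $\phi-mh_N$ is convex and continuous on the closed simplex, and $h_N$ has inward slope $-\infty$ at the boundary. So $\phi$ has a minimizer $q^*\in\Delta_N$, at which all partial derivatives are equal.

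Put $S=A\setminus\{u\}$ and $r=q^*(S)$. Comparing a coordinate $i\notin A$ with $u$ gives $q_i^*=q_u^*e^{-\lambda/m}/N$. Hence $1-r\le2q_u^*$. The coordinates in $S$ all equal $r/|S|$, and comparing them with $u$ gives
\begin{align}\label{eq:stat}
m\log\frac{r}{|S|q_u^*}+(L-m)\Psi_\delta'(r)=-\lambda .
\end{align}
We have
\[
\Psi_\delta'(r)=\log_+\frac{r(1-\delta)}{\delta(1-r)}\ge\log\frac r{4\delta q_u^*}.
\]
Thus \eqref{eq:stat} implies $L\log(r/q_u^*)\le m\log|A|+(L-m)\log(4\delta)-\lambda$. Since $1/q_u^*\le2+r/q_u^*$, this proves \eqref{eq:qu}.

It remains to check \eqref{eq:qmin} for $i\in S$. If $r>\delta$, then $q_i^*\ge\delta/N$. Otherwise $\Psi_\delta'(r)=0$, and \eqref{eq:stat} gives $q_i^*=q_u^*e^{-\lambda/m}$.
\end{proof}

To see how the lemma will be used, take $\lambda=0$. Suppose that, $k$ steps before a deadline, the method knows only that $u$ lies in a set $A_k$. We use \eqref{eq:shell} with a random subset $A=A_{k-1}$ and with $\delta$ somewhat larger than $|A_{k-1}|/|A_k|$. The query then reveals only $A_{k-1}$. By \eqref{eq:qu}, the drift constraint permits roughly $\log|A_{k-1}|=\rho\log|A_k|+\omega(k)$. This is the recursion of Lemma~\ref{lem:step} with equality.

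\begin{theorem}\label{th:exact}
Let $0<m<L$, let $c,G\ge0$, and let $\omega$ be any modulus. Then
\begin{enumerate}
\item[(i)] $\displaystyle\sup_h\Err(h,\omega,c,G)=U^*(\omega,c,G)$, where the supremum is over all kernels in all dimensions;
\item[(ii)] $\displaystyle\lim_{p\to\infty}\Err(h_p,\omega,0,0)=U^*(\omega,0,0)$.
\end{enumerate}
The supremum in (i) is approached by multiples of $h_p$. Both statements remain true if the error is averaged over time before the upper limit is taken.
\end{theorem}
\begin{proof}
Theorem~\ref{th:upper} gives the upper bounds. We prove the lower bounds in four steps.

\smallskip
\noindent\emph{Step 1: parameters.}
Fix $\epsilon\in(0,1)$ and define
\[
\bar\omega(k)=(1-\epsilon)\min\{\omega(k),1/\epsilon\},\qquad V_k=\sum_{j\ge1}\rho^{j-1}\bar\omega(k+j)+\frac{c+G}m .
\]
The sequence $V_k$ is nondecreasing and bounded by $\bar V:=\kappa/\epsilon+(c+G)/m$. It satisfies
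\begin{align}\label{eq:Vrec}
V_{k-1}=\rho V_k+\bar\omega(k)+\frac{c+G}L .
\end{align}
By monotone convergence, $V_0\to U^*$ as $\epsilon\to0$, also when $U^*=\infty$. It therefore suffices to force an error arbitrarily close to $V_0$.

Fix $n$ with $\omega(n)>2\bar V$, and let $M$ be a large integer. The symbols $O$ and $o$ refer to $M\to\infty$. They are uniform in the time indices, the random draws and $p$. Set
\[
N_k=(2M)^{k+1}\lceil e^{MV_k}\rceil,\qquad N=N_n,\qquad\delta_k=\frac{MN_{k-1}}{N_k},\qquad\lambda=M(c+G).
\]
Then $\log N_k=MV_k+O(\log M)$ for $0\le k\le n$, and $1/N\le\delta_k\le1/2$ for $1\le k\le n$. Take any $p>(2n+1)N$. We use the kernel $\eta h_p$, with $\eta=1/M$ for (i) and $\eta=1$ for (ii). In both cases $D=\eta\KL$ and $\eta\lambda=c+G$.

\smallskip
\noindent\emph{Step 2: a random instance.}
Split the coordinates into $2n+1$ blocks of size $N$ and one spare block. The spare block always carries $m$ times its negative entropy. For every integer $T$, independently draw a uniformly random chain
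\[
u\in A_0\subset A_1\subset\dots\subset A_n,\qquad|A_k|=N_k,
\]
where $A_n$ is the block with number $T\bmod(2n+1)$. Chain $T$ governs this block at the times $T-n,\dots,T+n$, as follows.
\begin{itemize}
\item At time $T-k$ with $1\le k\le n$, the block carries \eqref{eq:shell} with $A=A_{k-1}$ and $\delta=\delta_k$.
\item At the times $T,\dots,T+n$, it carries $m\KL(\cdot,q^u)$. Here $q^u=(1-\frac1M)e_u+\frac1{MN}\mathbf 1$, and $e_u$ is the $u$th basis vector.
\end{itemize}
Put $\zeta=1/(\eta M)\le1$. At time $t$, assign mass $\zeta(1-1/M)$ to the block of chain $t$ and mass $\zeta/M^2$ to each of the other $2n$ blocks. The spare block receives the remainder, which is positive for $M>2n$. Let $f_t$ be $\eta$ times the function of Proposition~\ref{prop:glue}.

Let $W_t$ be the set of the coordinates $u$ of the chains $t+1,\dots,t+n$. We take $J=M$ and
\[
f_t^{(i)}(x)=f_t(x)+G\,x(W_t)\quad(i<M),\qquad f_t^{(M)}(x)=f_t(x)-(M-1)G\,x(W_t),\qquad v_t=c\,\mathbf 1_{W_t}.
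\]
The components average to $f_t$. Conditions \eqref{eq:bias} and \eqref{eq:noise} hold because $0\le x(W_t)\le1$. If $i_t\ne M$, the answering function is $f_t(x)+(c+G)x(W_t)$, in which all the terms $-\lambda q_u$ of \eqref{eq:shell} are cancelled.

\smallskip
\noindent\emph{Step 3: the drift condition.}
Consider the block minimizer $q^*$ of chain $T$ at time $T-k$, where $1\le k\le n$. By \eqref{eq:Vrec},
\begin{align*}
\frac1\kappa\log N_{k-1}+\rho\log(4\delta_k)-\frac\lambda L
&=\log N_{k-1}-\rho\log N_k-\frac\lambda L+\rho\log(4M)\\
&=M\bar\omega(k)+O(\log M).
\end{align*}
Lemma~\ref{lem:shell} therefore gives
\begin{align}\label{eq:sizes}
\log\frac1{q_u^*}\le M\bar\omega(k)+O(\log M),\qquad\max_i\log\frac1{q_i^*}\le2M\bar V+O(\log M).
\end{align}
The second bound also holds for $q^u$.

Now expand $\eta\KL(x_t^*,x_s^*)$ by \eqref{eq:chain}. The block masses contribute at most $(2\log M)/M$. The spare block contributes zero. By \eqref{eq:sizes}, the $2n$ blocks that are light at time $t$ contribute $O(M^{-2})$. The block of chain $t$ contributes at most $\frac1M\KL(q^u,q^*)$, where $q^*$ is its minimizer at time $s$. This term is zero for $t<s\le t+n$. In all cases it is at most $\frac1M\log(1/q_u^*)+O(1/M)$. Hence
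\[
D(x_t^*,x_s^*)\le
\begin{cases}
\bar\omega(|t-s|)+o(1)&\text{if }1\le|t-s|\le n,\\
2\bar V+o(1)&\text{if }|t-s|>n.
\end{cases}
\]
Since $\bar\omega(k)<\omega(k)$ and $2\bar V<\omega(n)$, condition \eqref{eq:drift} holds for every draw once $M$ is large.

\smallskip
\noindent\emph{Step 4: what the method can learn.}
Fix $T\ge n$. With probability at least $1-n/M$, none of $i_{T-n},\dots,i_{T-1}$ equals $M$. Condition on an index sequence with this property, on the randomness of the method, and on all chains other than chain $T$.

Define surrogates at the times $T-n,\dots,T-1$ by deleting the $\Psi$ term of chain $T$ from the answering function. By symmetry, the minimum value of \eqref{eq:shell}, which Proposition~\ref{prop:glue} subtracts, does not depend on the draw. So the surrogate at time $T-k$ depends on chain $T$ only through $A_{k-1}$. In the surrogate run, the query at time $T-k$ is thus a function of $A_k,\dots,A_n$, and the estimate at time $T$ is a function of $A_0,\dots,A_n$.

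Let $q$ be the conditional distribution of the query at time $T-k$ on the block $A_n$. Given $A_k,\dots,A_n$, the set $A_{k-1}$ is a uniformly random subset of $A_k$ of size $N_{k-1}$. Hence $\E q(A_{k-1})\le\delta_k/M$. By Markov's inequality, $q(A_{k-1})<\delta_k$ except with probability $1/M$. In that case the deleted term vanishes near the query. In the same way, the conditional distribution $\hat q$ of the estimate at time $T$ satisfies $\hat q_u<M/N_0$ except with probability $1/M$.

By Proposition~\ref{prop:sim}(a), \eqref{eq:chain} and \eqref{eq:dp}, with total probability at least $1-(2n+1)/M$ the true run satisfies
\[
D(x_T^*,x_T)\ge\frac{1-1/M}{M}\left(\Big(1-\frac1M\Big)\log\frac{N_0}M-\log2\right)=V_0-o(1).
\]
This holds for every $T\ge n$. Proposition~\ref{prop:sim}(b) with $K=V_0$ gives a fixed instance on which the upper limit of the time-averaged error is at least $V_0-o(1)$. The same bound follows for the upper limit of the error itself. Since $p>(2n+1)N$ was arbitrary, both (i) and (ii) follow.
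\end{proof}

\begin{remark}[Connections with the Euclidean bounds]\label{rem:euclid}
We have
\[
U^*(\wl,0,0)=\frac{1+\rho}{(1-\rho)^3}\,\sigma^2=(2\kappa^3-\kappa^2)\sigma^2 .
\]
A recursion $\sqrt{U_{t+1}}\le(1-a/\kappa)\sqrt{U_t}+C\sigma$ with absolute constants $a,C>0$ would give $O(\kappa^2\sigma^2)$. So no method admits such an analogue of \eqref{eq:euclid} for all kernels. Moreover, $U^*(\wo,0,0)=\infty$. Under a bound on consecutive minimizers alone, the minimax KL error therefore tends to infinity with $p$, however small $\sigma>0$ is.
\end{remark}

\section{Tracking error bounds on a simplex of given dimension}
\label{sec:simplex}
The dimension in the proof of Theorem~\ref{th:exact} is exponentially large. We now show that this is necessary on the simplex, and we find the order of the minimax error from polynomial dimension upward.

\subsection{Analysis of OMD with mixing}
Start from $x_0=\mathbf 1/p$. Let $\tilde x_{t+1}$ be the result of the step \eqref{eq:OMD} from $x_t$, and set
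\begin{align}\label{eq:mix}
x_{t+1}=(1-\gamma)\tilde x_{t+1}+\frac\gamma p\mathbf 1,\qquad\gamma=\kappa\sigma^2 .
\end{align}
The floor $\gamma/p$ provides a substitute for the triangle inequality. The argument is related to the classical comparisons of KL and Hellinger distances under bounded likelihood ratios~\cite{birge}.

\begin{lemma}\label{lem:triangle}
Let $a,b,z\in\Delta_p$ satisfy $\KL(a,b)\le\sigma^2$ and $\min_iz_i\ge\kappa\sigma^2/p$. Then
\[
\KL(a,z)\le e^{1/(2\kappa)}\Big(\KL(b,z)+4\kappa\sigma^2\big(2+\log(16\kappa p)\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $\varphi(r)=r\log r-r+1$. We need the two inequalities
\begin{align}\label{eq:phi}
\varphi(r)\ge r-2,\qquad r\log^2r\le(2+\log_+r)\varphi(r).
\end{align}
The first follows from the tangent at $r=e$. For $r\le1$, the second holds because $2\varphi(r)-r\log^2r$ has derivative $-\log^2r$ and vanishes at $1$. For $r\ge1$, it is equivalent to the standard bound $\log r\ge2(r-1)/(r+1)$.

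Put $d_i=\sqrt{a_i}-\sqrt{b_i}$, so that $\norm{d}^2\le\KL(a,b)\le\sigma^2$. For $s\in[0,1]$, define
\[
r_i(s)=\frac{(\sqrt{b_i}+sd_i)^2}{z_i},\qquad K(s)=\sum_iz_i\varphi(r_i(s)).
\]
Then $K(0)=\KL(b,z)$ and $K(1)=\KL(a,z)$. Let $\Lambda=2+\log_+\max_ir_i$. By Cauchy--Schwarz and \eqref{eq:phi},
\[
K'=2\sum_id_i\sqrt{z_ir_i}\log r_i\le2\sigma\sqrt{\Lambda K}\le\frac K{4\kappa}+4\kappa\sigma^2\Lambda .
\]
Also by \eqref{eq:phi}, $\max_ir_i\le X:=2+pK/(\kappa\sigma^2)$. Applying $\log X\le\log Y+X/Y-1$ with $Y=16\kappa p$ gives
\[
\Lambda\le2+\log(16\kappa p)+\frac{K}{16\kappa^2\sigma^2}.
\]
Hence $K'\le K/(2\kappa)+4\kappa\sigma^2(2+\log(16\kappa p))$, and Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{th:mix}
Let $h=h_p$, $\omega=\wo$ and $\kappa\sigma^2\le1/2$. On every instance, the method \eqref{eq:mix} satisfies
\[
\limsup_{t\to\infty}\E\KL(x_t^*,x_t)\le24\kappa^2\sigma^2\big(6+\log(\kappa p)\big)+\frac{6(c+G)}m .
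\]
\end{theorem}
\begin{proof}
Let $E_t=\E\KL(x_t^*,x_t)$. Mixing increases the divergence by at most $-\log(1-\gamma)\le2\gamma$. So Lemma~\ref{lem:step} with $u=x_t^*$ gives
\[
\E\KL(x_t^*,x_{t+1})\le\rho E_t+\frac{c+G}L+2\kappa\sigma^2 .
\]
Apply Lemma~\ref{lem:triangle} with $(a,b,z)=(x_{t+1}^*,x_t^*,x_{t+1})$ and use $\rho\le e^{-1/\kappa}$. This yields
\[
E_{t+1}\le e^{-1/(2\kappa)}E_t+e^{1/(2\kappa)}\Big(\frac{c+G}L+\kappa\sigma^2\big(10+4\log(16\kappa p)\big)\Big).
\]
The claim follows from $e^{1/(2\kappa)}/(1-e^{-1/(2\kappa)})\le2\kappa e^{1/\kappa}\le6\kappa$.
\end{proof}

\subsection{The optimal dependence on the dimension}
The better of OMD and its mixed version is optimal up to a constant factor.

\begin{theorem}\label{th:dim}
There are absolute constants $\kappa_0,C>0$ with the following property. If $\kappa\ge\kappa_0$, $p\ge\kappa^{10}$ and $0<\sigma\le1/\kappa$, then
\[
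\frac1C\,\kappa^2\sigma^2\min\{\kappa,\log p\}\ \le\ \Err(h_p,\wl,0,0)\ \le\ C\kappa^2\sigma^2\min\{\kappa,\log p\}.
\]
If also $p\le e^\kappa$, the same bounds hold for $\Err(h_p,\wo,0,0)$.
\end{theorem}
\begin{proof}
Every instance for $\wl$ is an instance for $\wo$. The upper bounds thus follow from Theorems~\ref{th:upper} and~\ref{th:mix}, and the lower bound is needed only for $\wl$. It is proved in Appendix~\ref{app:dim}.
\end{proof}

The lower bound needs a second construction. When $\log p$ is much smaller than $\kappa$, each query may eliminate only a small fraction of the candidates for a hidden coordinate. The drift condition also forces that coordinate to gain mass slowly, and it has to stay hidden in the meantime. We pass the mass along a sequence of hidden coordinates, so that the error on the current ones conceals the later ones.

\section{Dynamic Regret Analysis}
\label{sec:regret}
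In Euclidean space, smoothness turns a tracking error bound into a regret bound~\cite{syed}. Under relative smoothness, the gap $f_t(x)-f_t(x_t^*)$ lies between $mD(x,x_t^*)$ and $LD(x,x_t^*)$, where the arguments are in the opposite order to the tracking error. Condition \eqref{eq:drift} controls the drift in both orders, but this turns out not to be enough. For instances with $c=G=0$, define
\[
\mathcal R(h,\omega):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=0}^{T-1}\E\big(f_t(x_t)-f_t(x_t^*)\big).
\]

\begin{theorem}\label{th:regret}
For all $0<m<L$ and every modulus $\omega$, we have $\mathcal R(h_p,\omega)\to\infty$ as $p\to\infty$.
\end{theorem}
\begin{proof}
Fix $B\ge1$, put $\Gamma=8Be^{2B}$, and choose $n$ with $\omega(n)>\Gamma$. Here $o(1)$ refers to $p\to\infty$. Let $\alpha=\frac14\log p$, and reserve a pool of $\lceil p^{9/10}\rceil$ coordinates.

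Divide time into epochs with independent draws and local time $t\in\{0,\dots,3n-1\}$. In each epoch, draw $b_0,\dots,b_{3n-1}$ independently and uniformly from the pool. Also draw distinct coordinates $u_n,\dots,u_{2n-1}$ uniformly from outside the pool. Let $x_t^*=e^{\theta_t}/Z_t$, where $Z_t$ is the normalizing constant,
\[
\theta_t(b_t)=1+\tfrac12\log p,\qquad\theta_t(u_j)=-(\kappa-1)\alpha-p\,\Gamma\,\mathbf 1_{\{j=t\}},
\]
and all other entries of $\theta_t$ are zero. Then $Z_t=p(1+o(1))$, and $Z_t$ does not depend on the draw.

We first check the drift. We have
\[
\KL(x_t^*,x_s^*)=\ip{x_t^*}{\theta_t-\theta_s}+\log(Z_s/Z_t).
\]
All positive contributions are $o(1)$, except possibly $p\Gamma$ times the mass of $x_t^*$ at $u_s$. This term is present only when $s$ lies in the middle third of its epoch. If $t$ is in the same epoch, it is at most $p\Gamma e^{-(\kappa-1)\alpha}/Z_t=o(1)$. Otherwise $|t-s|>n$, and it is at most $p\Gamma/Z_t=\Gamma+o(1)$. So \eqref{eq:drift} holds for large $p$.

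Let $\Phi(r)=0$ for $r\ge p^{-1/2}$, and let $\Phi'(r)=\max\{-\alpha,\log(r\sqrt p)\}$ for smaller $r$. Put $S_t=\{b_t\}\cup\{u_j:j>t\}$ and
\[
f_t(x)=m\KL(x,x_t^*)+(L-m)\Phi(x(S_t)).
\]
By \eqref{eq:ridge}, $f_t\in\F(m,L)$. Since $\Phi\ge0$ and $x_t^*(S_t)\ge p^{-1/2}$, the minimizer is $x_t^*$ and the minimum is zero. On the set where $x(S_t)<p^{-3/4}$,
\begin{align}\label{eq:surr}
f_t(x)=mh_p(x)-m\ip{\theta_t}{x}-(L-m)\alpha\,x(S_t)+\text{const},
\end{align}
with a constant that does not depend on the draw. For $j>t$, the linear terms in $x_{u_j}$ cancel.

Condition on the earlier epochs and on the randomness of the method, and use the right side of \eqref{eq:surr} as the surrogate. In the surrogate run, $x_t$ and $z_t$ depend only on the $b_j$ and $u_j$ with $j<t$. Hence $\E z_t(S_t)=O(p^{-9/10})$. By Markov's inequality and Proposition~\ref{prop:sim}(a), the two runs agree throughout the epoch with probability $1-o(1)$.

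Fix $t\in\{n,\dots,2n-1\}$, and condition on the draws that determine the surrogate estimate $x=x_t$. With probability $1-o(1)$ we have $x_{b_t}\le p^{-1/2}$, and then
\[
\KL(x,x_t^*)\ge\KL(x,\mathbf 1/p)+p\,\Gamma x_{u_t}-o(1).
\]
If $\KL(x,\mathbf 1/p)\ge B$, the right side is at least $B-o(1)$. Otherwise consider $I=\{i:x_i\ge1/(2p)\}$. Since $x(I)\ge1/2$, inequality \eqref{eq:dp} gives $|I|\ge pe^{-2B}/4$. The coordinate $u_t$ is uniform on a set of $p-o(p)$ coordinates. So it lies in $I$ with probability at least $e^{-2B}/4-o(1)$, and then the right side is at least $\Gamma/2-o(1)$.

In both cases $\E\min\{\KL(x_t,x_t^*),\Gamma\}\ge B-o(1)$, and this bound carries over to the true run. It holds at one third of all times. Since $f_t(x_t)-f_t(x_t^*)\ge m\KL(x_t,x_t^*)$, Proposition~\ref{prop:sim}(b) gives $\mathcal R(h_p,\omega)\ge mB/3-o(1)$. As $B$ is arbitrary, the proof is complete.
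\end{proof}

\begin{remark}
The obstruction comes from having to act before querying $f_t$. For OMD with exact gradients, \eqref{eq:onestep} with $u=x_t^*$ gives $f_t(x_{t+1})-f_t(x_t^*)\le(L-m)D(x_t^*,x_t)$. The gap measured after the update therefore has upper limit at most $(L-m)U^*(\omega,0,0)$ for every kernel.
\end{remark}

\section{Conclusion}
We have determined the exact minimax tracking error of inexact online optimization in the worst Bregman geometry, with one query per step, and shown that OMD attains it. With exact gradients, the worst case already occurs for the entropy in high dimension. In the parameter range of Theorem~\ref{th:dim}, the loss relative to the Euclidean bound is a factor of order $\min\{\kappa,\log p\}$. Dimension-free regret bounds require assumptions beyond the drift of the minimizers. Our results do not cover relative gradient errors or several queries per cost, and the minimax error for other specific kernels, such as the logarithmic barrier, remains open.

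\appendix

\section{Proof of the lower bound in Theorem \ref{th:dim}}
\label{app:dim}

All estimates below hold once the absolute constant $\kappa_0$ is large enough. Set
\begin{gather*}
N=\big\lceil\min\{p^{9/10},e^{\kappa/1000}\}\big\rceil,\qquad H=\lceil2\log N\rceil,\qquad n=\lfloor\kappa/10^4\rfloor,\\
w=\frac{72H}{\kappa-1},\qquad\tau=N^{-1/4},\qquad\beta=\frac{L-m}9 .
\end{gather*}
Then $N\ge\kappa^9$, $(2H+1)N<p$, $w\le1/3$ and $\beta w/(8H)=m$. Since $H\le3\log N$, we also have
\begin{align}\label{eq:survive}
(1-w)^{11n}\ge e^{-22wn}\ge N^{-1/2}.
\end{align}

\noindent\emph{Step 1: a random instance.}
We use two blocks. The active block consists of $2H+1$ groups of $N$ coordinates, indexed by $j=-H,\dots,H$. The remaining coordinates form a spare block, which always carries $m$ times its negative entropy. Time is divided into epochs with independent draws and local time $t\in\{-Hn,\dots,Hn-1\}$.

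In each epoch, draw $u_j$ uniformly from group $j$, independently over $j$, and let $W=\{u_{-H},\dots,u_H\}$. On the active block, define
\[
\theta_t(u_j)=(H-|t/n-j|)_+,\qquad\theta_t(i)=0\quad(i\notin W),\qquad q_t^*=e^{\theta_t}/Z_t .
\]
The normalizing constant $Z_t$ does not depend on the draw, and $Z_t\ge e^{H-1/2}\ge N^2/2$.

Call group $j$ \emph{heavy} at time $t$ if $|t/n-j|\le5$. Each group is heavy at most $11n$ times in an epoch. Define a random vector $\xi_t$ on the active block as follows. On a group that is not heavy, all its entries equal $w$. On a heavy group $j$, the entry at $u_j$ is zero and the other entries are Bernoulli variables with mean $w$. Given $W$, all these variables are independent across coordinates and times.

Define convex nondecreasing functions $\psi$ and $\Phi$ by $\psi(0)=\Phi(0)=0$ and
\[
\psi'(r)=\min\{1,\log_+(r/\tau)\},\qquad\Phi'(r)=\min\{1,(4r/w-1)_+\}.
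\]
Thus $\psi$ vanishes on $[0,\tau]$, and $\psi(r)\ge(r-3\tau)_+$. Also, $\Phi$ vanishes on $[0,w/4]$ and equals $r-3w/8$ for $r\ge w/2$. The active block carries
\begin{align*}
\phi_t(q)&=m\KL(q,q_t^*)+\beta\,\Phi(R_t(q)),\\
R_t(q)&=\ip{\xi_t}{q}+\frac w{8H}\ip{\theta_t}{q}+w\sum_{i\notin W}\psi(q_i).
\end{align*}
Its mass $y_t$ is defined by
\[
\frac{y_t}{1-y_t}=\bar y\,e^{-|t|/n},\qquad\bar y=\frac{n^2\sigma^2}2\le1 .
\]
Let $f_t$ be given by Proposition~\ref{prop:glue}, with $J=1$ and $v_t=0$.

\smallskip
\noindent\emph{Step 2: $\phi_t$ belongs to $\F(m,L)$ and has minimizer $q_t^*$.}
The function $\Phi\circ R_t$ is convex. Its second derivative in a direction $d$ is, almost everywhere,
\[
\Phi''(R_t)\ip{\nabla R_t}{d}^2+\Phi'(R_t)\,w\sum_{i\notin W}\psi''(q_i)d_i^2 .
\]
The second term is at most $\sum_id_i^2/q_i$. The first vanishes unless $R_t\le w/2$. In that case, since $0\le\partial_iR_t\le\xi_t(i)+w$,
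\[
\sum_iq_i(\partial_iR_t)^2\le2\ip{\xi_t}{q}+2w^2\le2w .
\]
By Cauchy--Schwarz and $\Phi''\le4/w$, the first term is then at most $8\sum_id_i^2/q_i$. Hence $\Phi\circ R_t\in\F(0,9)$ and $\phi_t\in\F(m,L)$.

Next we bound $R_t(q_t^*)$. The $\psi$ terms vanish because $1/Z_t\le\tau$, and the $\theta_t$ term is at most $w/8$. The coordinates with $\theta_t(i)=0$ have total mass at most $2(2H+1)/N\le w/16$. The other coordinates of the groups that are not heavy have total mass at most $2e^{-9/2}/(1-e^{-1})\le1/16$, and $\xi_t$ equals $w$ there. On all remaining coordinates $\xi_t$ is zero. Therefore $R_t(q_t^*)\le w/4$, so $\phi_t(q_t^*)=0=\min\phi_t$.

\smallskip
\noindent\emph{Step 3: the drift condition.}
For distributions proportional to $e^\theta$ and $e^{\theta'}$, Taylor's theorem shows that the KL divergence is half the variance of $\theta-\theta'$ under some distribution with an intermediate exponent.

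Take two distinct times $t$ and $s$, and let $\ell$ be their distance in global time divided by $n$. The log-odds of $y_t$ change by at most $1/n$ per step, also between epochs. So the block masses contribute at most $\bar y\ell^2/2$ to \eqref{eq:chain}. We claim that
\begin{align}\label{eq:inner}
y_t\KL(q_t^*,q_s^*)\le\bar y\ell^2 .
\end{align}
Within one epoch, this follows from $y_t\le\bar y$ and $\norm{\theta_t-\theta_s}_\infty\le\ell$. For different epochs we use $\KL(q_t^*,q_s^*)\le2H$, which holds because all entries of $\theta_t$ and $\theta_s$ lie in $[0,H]$. There are two cases.
\begin{itemize}
\item If $\ell\ge H/2$, then $2H\le\ell^2$ because $H\ge8$.
\item If $\ell<H/2$, the local time satisfies $|t|\ge Hn/2$, so $y_t\le\bar y/N$. Moreover, $2H/N\le1/n^2\le\ell^2$.
\end{itemize}
This proves \eqref{eq:inner}. Hence $\KL(x_t^*,x_s^*)\le\frac32\bar y\ell^2\le\sigma^2(n\ell)^2$, which is \eqref{eq:drift} for $\wl$.

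\smallskip
\noindent\emph{Step 4: what the method can learn.}
Fix an epoch, and condition on the earlier epochs and on the randomness of the method. Call $q$ \emph{good} at time $t$ if $q(W)<\tau$ and $R_t(q)>w/2$. Near a good point, the terms $\ip{\theta_t}{q}$ in $\phi_t$ cancel, and $\psi(q_i)=0$ for $i\in W$. So there $\phi_t$ equals
\[
\tilde\phi_t(q)=m\sum_iq_i\log q_i+\beta\ip{\xi_t}{q}+\beta w\sum_i\psi(q_i)+m\log Z_t-\tfrac38\beta w .
\]
Define the surrogate by replacing $\phi_t(q)$ with $\tilde\phi_t(q)$ in the formula for $f_t$, keeping the subtracted minimum value zero. It depends on the draw only through $\xi_t$.

Let $q$ be the conditional distribution on the active block of a query or an estimate in the surrogate run. It is a function of the earlier vectors $\xi_s$. Fix $j$, and condition on all draws in the other groups. Given $u_j=i$, the variables of group $j$ at its heavy times have the law of independent Bernoulli variables conditioned on coordinate $i$ being always zero. By \eqref{eq:survive}, this event has probability at least $N^{-1/2}$. Writing $\E_0$ for the unconditioned Bernoulli law, we get
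\[
\E q_{u_j}\le\frac1N\sum_{i\in\text{group }j}N^{1/2}\,\E_0q_i\le N^{-1/2}.
\]
By Markov's inequality, $q(W)\ge\tau$ has probability at most $(2H+1)\tau$.

Now let $q$ come from the query at time $t$. Condition on $W$ and the earlier $\xi_s$, and suppose that $q(W)<\tau\le1/4$. With $\bar q_i=\min\{q_i,3\tau\}$,
\[
R_t(q)\ge\sum_{i\notin W}\big(\xi_t(i)\bar q_i+w(q_i-\bar q_i)\big).
\]
The right side has mean $w(1-q(W))\ge3w/4$ and variance at most $w\sum_i\bar q_i^2\le3w\tau$. By Chebyshev's inequality, $R_t(q)\le w/2$ has probability at most $48\tau/w$.

Consider the event that all queries at negative local times are good and that the estimate at local time $0$ has $q(W)<\tau$. It fails with probability at most
\[
(Hn+1)\big(2H+1+48/w\big)\tau=O\big((H^2\kappa+\kappa^2)N^{-1/4}\big).
\]
This is at most $1/2$, because $\kappa\le N^{1/9}$ and $H=O(\log N)$. On this event, Proposition~\ref{prop:sim}(a) shows that the true run has the same estimate at local time $0$.

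At that time $Z_0\le3e^H$, so $q_0^*$ has mass at least $1/3$ at $u_0$. Also $y_0\ge\bar y/2$. By \eqref{eq:chain} and \eqref{eq:dp}, with probability at least $1/2$ the tracking error at the center of the epoch is at least
\[
\frac{n^2\sigma^2}4\Big(\frac1{12}\log N-\log2\Big).
\]
This is at least an absolute constant times $\kappa^2\sigma^2\min\{\kappa,\log p\}$. The bound holds in every epoch, so Proposition~\ref{prop:sim}(b) completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{aguirre}
J.~M. Aguirre and D.~M. Ostrovskii.
Entropy-smooth convex optimization cannot be accelerated.
arXiv:2607.27476, 2026.

\bibitem{bauschke}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications.
\emph{Mathematics of Operations Research}, 42(2), 2017.

\bibitem{birge}
L.~Birg\'e and P.~Massart.
Minimum contrast estimators on sieves: Exponential bounds and rates of convergence.
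\emph{Bernoulli}, 4(3), 1998.

\bibitem{daspremont}
A.~d'Aspremont.
Smooth optimization with approximate gradient.
\emph{SIAM Journal on Optimization}, 19(3), 2008.

\bibitem{dixit}
R.~Dixit, A.~S. Bedi, R.~Tripathi, and K.~Rajawat.
Online learning with inexact proximal online gradient descent algorithms.
\emph{IEEE Transactions on Signal Processing}, 67(5), 2019.

\bibitem{dorazio}
R.~D'Orazio, N.~Loizou, I.~Laradji, and I.~Mitliagkas.
Stochastic mirror descent: Convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize.
\emph{Transactions on Machine Learning Research}, 2023.

\bibitem{dragomir}
R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte.
Optimal complexity and certification of Bregman first-order methods.
\emph{Mathematical Programming}, 194, 2022.

\bibitem{eshraghi}
N.~Eshraghi and B.~Liang.
Dynamic regret of online mirror descent for relatively smooth convex cost functions.
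\emph{IEEE Control Systems Letters}, 6, 2022. arXiv:2202.12843.

\bibitem{hall}
E.~C. Hall and R.~M. Willett.
Online convex optimization in dynamic environments.
\emph{IEEE Journal of Selected Topics in Signal Processing}, 9(4), 2015.

\bibitem{herbster}
M.~Herbster and M.~K. Warmuth.
Tracking the best expert.
\emph{Machine Learning}, 32(2), 1998.

\bibitem{jadbabaie}
A.~Jadbabaie, A.~Rakhlin, S.~Shahrampour, and K.~Sridharan.
Online optimization: Competing with dynamic comparators.
In \emph{AISTATS}, 2015.

\bibitem{lu}
H.~Lu, R.~M. Freund, and Y.~Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization}, 28(1), 2018.

\bibitem{madden}
L.~Madden, S.~Becker, and E.~Dall'Anese.
Bounds for the tracking error of first-order online optimization methods.
\emph{Journal of Optimization Theory and Applications}, 189, 2021. arXiv:2003.02400.

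\bibitem{nemirovski}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{simonetto}
A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B. Giannakis.
Time-varying convex optimization: Time-structured algorithms and applications.
\emph{Proceedings of the IEEE}, 108(11), 2020.

\bibitem{syed}
U.~Syed, E.~Dall'Anese, and B.~Hu.
Bounds for the tracking error and dynamic regret of inexact online optimization methods: A general analysis via sequential semidefinite programs.
arXiv:2303.00937, 2023.

\bibitem{woodworth}
B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\end{thebibliography}

\end{document}
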